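# AVERAGED SUBGRADIENT METHODS AND THE ADMISSIBLE PAYOFF ERROR IN CONSTANT SUM CONVEX GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of Nash equilibria from payoff values carrying arbitrary errors of size at most $\Delta$. The games have $n$ players and known convex compact strategy sets of total dimension $d$. The payoffs are continuous, lie in $[0,1]$, are convex in the opponents' strategies and have a constant, or just concave, sum. We prove that a randomized averaged subgradient method finds an $\varepsilon$-equilibrium with $d^3$ evaluations whenever $\Delta\le\varepsilon/d$, both up to powers of $\ln(2d/\varepsilon)$. No smoothness is required, and the bounds do not depend on $n$. When $\varepsilon$ is below $d^{-1/2}$ by a logarithmic factor, this tolerance is optimal, up to logarithms, among all algorithms making polynomially many evaluations. Convex minimization is the case $n=1$, where the best classical bound known to us at this tolerance was $d^{4.5}$. Only evaluations are counted.

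**Keywords:** Constrained optimization problem, Nash equilibrium, Averaged subgradient, Inexact function values, Oracle complexity.

**Mathematics Subject Classifications 2020:** 90C25, 90C56, 91A06, 65C05, 68Q25

## 1. Introduction

This paper deals with two questions about convex optimization problems and convex $n$-person games: how large the errors in the function values may be if the problem is to remain tractable, and how many such values are then needed. We show that one averaging method handles both kinds of problems, and that at high accuracy its error tolerance is nearly the best possible.

Let $\mathbb G=(W_1,\dots,W_n;F_1,\dots,F_n)$ be a game with $W_i\subset\mathbb R^{r_i}$. Put $W=\prod_iW_i$ and $d=\sum_ir_i$, and write $x^{-i}$ for the strategies of the opponents of player $i$. Our assumptions are the following:

(i) The sets $W_i$ are known convex compact sets with nonempty interiors, and the payoffs $F_i:W\to[0,1]$ are continuous;

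(ii) For every $y^i\in W_i$, the function $x^{-i}\mapsto F_i(y^i,x^{-i})$ is convex;

(iii) The function $\sum_iF_i$ is concave, for instance constant;

(iv) The payoffs are accessible only through evaluations. Given $i$ and $x\in W$, an evaluation returns a number within $\Delta$ of $F_i(x)$. The error may depend arbitrarily on the game, on the point and on the past of the computation.

The Nikaido–Isoda function [14] of the game is

$$F(y,x)=\sum_{i=1}^n\left[F_i(y^i,x^{-i})-F_i(x)\right].\tag{1.1}$$

We call $x\in W$ an *$\varepsilon$-equilibrium* if $F(y,x)\le\varepsilon$ for all $y\in W$. Thus $\varepsilon$ bounds the sum of what the players can gain by unilateral deviations. For $n=1$ this is convex minimization. For $n=2$ it includes convex-concave saddle point problems.

Butnariu and Resmerita [4] solve convex programs and constant sum games of this type by integrating subgradient steps against a fixed weight function. They also compute subgradients by integrating function values. They prove convergence without a rate, suggest fitting the weight to the data, and note that the integrals are an obstacle beyond dimension ten or so. For their optimization method they ask whether convergence is geometric, whether cheaper estimates can replace the integrals, and how stable the method is under errors. We pursue these questions for a new averaged method, with the errors placed in the function values. We do not analyze the algorithms of [4] themselves.

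For minimization, much has been learned since. Here and in the next two paragraphs we omit logarithmic factors. With sufficiently accurate values, $d^2$ evaluations are enough [10], and this many are necessary even with exact values [8], [21]. Belloni, Liang, Narayanan and Rakhlin [1] showed that simulated annealing tolerates errors of order $\varepsilon/d$, using $d^{4.5}$ evaluations. A quantum algorithm reduces the count to $d^3$ [11]. At high accuracy the tolerance $\varepsilon/d$ cannot be improved with polynomially many evaluations; see [18], and also [16], [19].

For nonsmooth two-person zero-sum games, the closest result we know is that of Dvinskikh, Tominin, Tominin and Gasnikov [5]. With unit diameter and Lipschitz constant, their method tolerates errors of order $\varepsilon^2/\sqrt d$ and uses $d/\varepsilon^2$ evaluations. Its attainable accuracy is therefore proportional to $\sqrt\Delta$, and its cost is polynomial in $1/\varepsilon$.

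Our main result, Theorem 2, says that under (i)–(iv) errors of order $\varepsilon/d$ are tolerated and $d^3$ evaluations suffice, for any number of players. The count is the total over all players, and it depends on the accuracy only through logarithms. The attainable accuracy is thus nearly linear in $\Delta$. Theorem 3 shows that, for $\Delta\le d^{-3/2}$, no method with polynomially many evaluations can avoid the amplification of errors by the factor $d$, however the dimensions are divided among the players. In this sense equilibria in these games are as stable to compute as minima. Unlike [1], we bound only the number of evaluations, and not the arithmetic work.

The method rests on the following observation. Average the subgradients of a convex function against a suitable weight, and let $H$ be their covariance with the point at which they are taken. Then a whole ellipsoid of shape $H$ around the average consists of approximate subgradients; see (5.3). Averaging costs an error of about $\operatorname{tr}H$. In return, the ellipsoid confines the solution and allows the weight to be narrowed. The confinement is expressed by a sum of norms over the players, which is why their number does not enter the bounds.

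Several ingredients come from earlier work.

- Gaussian weights whose precision matrices accumulate estimated curvature appear in the bandit methods of Lattimore and György [9] and of Fokkema, van der Hoeven, Lattimore and Mayo [7]. These need about $d^3/\varepsilon^2$ values for minimization with random noise. The extension of payoffs in Section 3 is adapted from [7].
- Shrinking focus regions are used in [3], and log-concave reweighting in place of cuts is used in [15].
- Recovering an equilibrium as a weighted average of trial points follows the accuracy certificates of [13] and the treatment of socially concave games in [6].

The method is described and analyzed in Section 2 and applied in Section 3. The lower bound is proved in Section 4. The Appendix contains the procedure for computing averaged subgradients.

## 2. Convergence analysis of the adaptive averaged subgradient method

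In this section we work with loss functions defined on whole spaces. We assume:

(a) Each $W_i$ is a convex compact set with nonempty interior, contained in the unit ball of $\mathbb R^{r_i}$;

(b) For each $x\in W$ and each $i$, the function $f_i(\cdot,x):\mathbb R^{r_i}\to\mathbb R$ is convex and $L$-Lipschitz, where $L\ge1$;

(c) For $F(y,x):=\sum_i[f_i(x^i,x)-f_i(y^i,x)]$, there is a point $z\in W$ such that $F(z,x)\ge0$ for all $x\in W$.

Given $\varepsilon,p\in(0,1)$, put

$$\Lambda=\left\lceil C_0\ln\frac{2dL}{\varepsilon p}\right\rceil,\quad T=d\Lambda^3,\quad\rho=d\Lambda^4,\quad\delta=\frac1{d\Lambda^5},\quad\Delta=\delta\varepsilon.\tag{2.1}$$

Note that $T\delta=\Lambda^{-2}$ and $T\delta\rho=d\Lambda^2$.

The letters $c,C$ denote positive absolute constants which may change from line to line. In this section and in the Appendix they do not depend on the absolute constant $C_0$, which is chosen last and sufficiently large. Hence $\Lambda$ exceeds any of these constants, and each of the finitely many polynomials in $d,L,\Lambda,1/\varepsilon,1/p$ occurring below is at most $e^{\Lambda/2}$.

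Let $\psi(s)=\max\{s,2s\}$. There is an absolute constant $c_0>0$ such that every log-concave real random variable $X$ with mean $0$ and variance $1$ satisfies

$$\mathbb E\,e^{-\psi(sX)}\le e^{-s/16},\qquad0\le s\le c_0.\tag{2.2}$$

Indeed, the density of $X$ is at most $1$ and $\mathbb P(|X|>t)\le e^{1-t}$ (see [12, Section 5]). Therefore $\mathbb E\psi(sX)=\frac s2\mathbb E|X|\ge s/8$, and (2.2) follows from $e^{-\psi(sX)}\le1-\psi(sX)+2s^2X^2e^{s|X|}$.

The method uses the two-stage procedure of the Appendix. Applied to a convex function, Stage A returns a scale $\theta=\Lambda\tau>0$. Stage B, run with a prescribed sample size, returns a vector $\hat g$ and a symmetric matrix $\hat H$.

For each player the method keeps a positive definite matrix $P_{i,k}$ and a center $m_k^i$. We write

$$\|u\|_{i,k}=\langle P_{i,k}u,u\rangle^{1/2},\qquad R_k(y)=\sum_i\|y^i-m_k^i\|_{i,k}.$$

The *Adaptive Averaged Subgradient Method* ($AASM$) is the following.

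**Step 0:** Put $P_{i,1}=I$, $m_1^i=0$, $K_1=W$ and $\Phi_1\equiv0$.

**Step $k$** $(1\le k\le T)$**:** (I) Let $\nu_k$ be the probability measure on $K_k$ with density proportional to $e^{-\Phi_k}$, and let $x_k$ be its mean. For every $i$, apply Stage A to the function

$$f_{i,k}(u)=f_i(x_k^i+P_{i,k}^{-1/2}u,\,x_k)-f_i(x_k^i,x_k),$$

obtaining $\theta_{i,k}$. Put $\alpha_{i,k}=\theta_{i,k}/\sum_j\theta_{j,k}$. Then, for every $i$, apply Stage B with the sample size

$$N_{i,k}=\left\lceil\delta^{-2}\max\{\alpha_{i,k},\,r_i/d\}^2\right\rceil,$$

obtaining $\hat g_{i,k}$ and $\hat H_{i,k}$. Define

$$\hat G_{i,k}=P_{i,k}^{1/2}\hat g_{i,k},\qquad\hat M_{i,k}=P_{i,k}^{1/2}\hat H_{i,k}P_{i,k}^{1/2},\qquad\hat G_k=(\hat G_{1,k},\dots,\hat G_{n,k}).$$

(II) Let $\sigma_k$ be the standard deviation of $\langle\hat G_k,\cdot\rangle$ under $\nu_k$, and put

$$J_k=\sum_i\left(\theta_{i,k}+|\operatorname{tr}\hat H_{i,k}|\right),\qquad\eta_k=\min\left\{\frac1\varepsilon,\frac{c_0}{\sigma_k},\frac1{8J_k}\right\},\qquad\ell_k(y)=\eta_k\langle\hat G_k,y-x_k\rangle.$$

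(III) Define

$$P_{i,k+1}=P_{i,k}+\eta_k\hat M_{i,k},\qquad P_{i,k+1}m_{k+1}^i=P_{i,k}m_k^i+\eta_k\hat M_{i,k}x_k^i,\tag{2.3}$$

$$\Phi_{k+1}=\Phi_k+\psi\circ\ell_k,\qquad K_{k+1}=\{y\in K_k:R_{k+1}(y)\le\rho\}.$$

Stop and declare failure if $\frac12I\preceq P_{i,k+1}\preceq e^\Lambda I$ is violated for some $i$, or if $K_{k+1}$ has empty interior.

**Final step:** Choose $\lambda\in[1,2]^T$ maximizing $\min_{y\in K_T}\sum_k\lambda_k\ell_k(y)$. Return the points $x_k$ and the weights $w_k=\lambda_k\eta_k/\sum_j\lambda_j\eta_j$.

**Theorem 1.** *Suppose that* (a)–(c) *hold and that the functions $f_i(\cdot,x)$ are evaluated with errors at most $\Delta=\varepsilon/(d\Lambda^5)$, which may depend on the past as in* (iv). *Then $AASM$ makes at most $3d^3\Lambda^{13}$ evaluations. With probability at least $1-p$ it does not fail and*

$$\sum_{k=1}^Tw_kF(y,x_k)\le\varepsilon\quad\text{for all }y\in W.\tag{2.4}$$

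**Proof:** One step uses $n$ evaluations at $x_k$, $2d\Lambda^3$ in Stage A and at most $2\delta^{-2}+n$ in Stage B. This gives the count.

We say that Step $t$ is *reached* if no failure is declared before it. At such a step, $f_{i,t}$ is $2L$-Lipschitz and is evaluated with errors at most $2\Delta$, so the Proposition in the Appendix applies. Let $g_{i,t}$ and $H_{i,t}$ be the objects it provides, and put

$$G_{i,t}=P_{i,t}^{1/2}g_{i,t},\qquad M_{i,t}=P_{i,t}^{1/2}H_{i,t}P_{i,t}^{1/2}.$$

Since $x_k\in K_k$, and $R_1\le n\le\rho$ on $W$, we have

$$\sum_i\|y^i-x_k^i\|_{i,k}\le2\rho\qquad(y\in K_t,\ k\le t).\tag{2.5}$$

We first control the estimation errors. A single estimate need not be accurate enough in all directions at once, but the accumulated error is uniformly small.

**Claim 1.** With probability at least $1-p$, all calls of the procedure succeed and the following two statements hold for every reached Step $t$. For all $i$ and $u\in\mathbb R^{r_i}$,

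$$\sum_{k\le t}\eta_k\left|\langle(\hat M_{i,k}-M_{i,k})u,u\rangle\right|\le C\Lambda^{-2}\max_{k\le t}\|u\|_{i,k}^2.\tag{2.6}$$

For all $y\in K_t$ and all $u^1,\dots,u^n$ with $\max_{i,\,k\le t}\|u^i\|_{i,k}\le2$,

$$\sum_{k\le t}\eta_k\sum_i\Big(\left|\langle\hat G_{i,k}-G_{i,k},y^i-x_k^i\rangle\right|+\left|\langle(\hat M_{i,k}-M_{i,k})u^i,y^i-x_k^i\rangle\right|\Big)\le Cd\Lambda^2.\tag{2.7}$$

The probability that some call does not succeed is at most $4Td^2e^{-\Lambda^2}\le p/2$. By construction,

$$\eta_k\Delta\le\delta,\qquad\eta_k\theta_{i,k}/\sqrt{N_{i,k}}\le\alpha_{i,k}/\sqrt{N_{i,k}}\le\delta.$$

Fix a pair $(u,y)$. Let $\xi_{i,k}$ be the variable $\xi$ of the Proposition, taken at the directions of $P_{i,k}^{1/2}u^i$ and $P_{i,k}^{1/2}(y^i-x_k^i)$. A zero vector is assigned a fixed direction. By (5.6), the $(i,k)$ term of (2.7), including the factor $\eta_k$, is at most

$$C\delta\,(1+\|u^i\|_{i,k})\,\|y^i-x_k^i\|_{i,k}\,(1+\xi_{i,k}).\tag{2.8}$$

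Let $X_k$ be the average of the $\xi_{i,k}$ with weights proportional to $\|y^i-x_k^i\|_{i,k}$. Put $X_k=0$ if these weights all vanish or if Step $k$ is not reached. The directions and the weights are determined before the sampling in Step $k$. By Jensen's inequality, the conditional expectation of $e^{X_k}$ given the earlier steps is at most $2$. Therefore

$$\mathbb P\Big(\sum_{k\le T}X_k>2T\Big)\le2^Te^{-2T}\le e^{-T}.$$

For each fixed $i$, the same bound holds for the sum over $k$ of the variables $\xi$ with both arguments equal to the direction of $P_{i,k}^{1/2}u^i$.

Apply these $n+1$ bounds at every point of an $e^{-3\Lambda}$-net of $\{(u,y):\|u^i\|\le2,\ y\in W\}$, with distance measured by the largest block norm. The net can be chosen with at most $e^{7d\Lambda}$ points, and $(n+1)e^{7d\Lambda-T}\le p/2$.

Now take $(u,y)$ as in (2.7). Since $P_{i,1}=I$, this pair has a neighbor $(u',y')$ in the net. Since $P_{i,k}\preceq e^\Lambda I$, the neighbor satisfies $\|u'^i\|_{i,k}\le3$ and (2.5) with $2\rho+1$ in place of $2\rho$. By (2.8), the sum (2.7) at the neighbor is at most $CT\delta\rho=Cd\Lambda^2$.

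By (5.7), the norms of $\eta_k(\hat G_{i,k}-G_{i,k})$ and $\eta_k(\hat M_{i,k}-M_{i,k})$ are at most $e^\Lambda$. Passing back to $(u,y)$ therefore changes the sum by at most $CnTe^{-2\Lambda}\le\Lambda^{-2}$. This proves (2.7). For (2.6), normalize $u$ so that the maximum on the right equals $1$. The same argument then gives the bound $CT\delta+\Lambda^{-2}$. Claim 1 is proved.

From now on we work on the event of Claim 1. The next fact says that the total averaging error is paid for by the growth of the matrices $P_{i,k}$.

**Claim 2.** If Step $t$ is reached, then

$$\tfrac12P_{i,k}\preceq P_{i,t+1}\preceq e^\Lambda I\quad(k\le t),\qquad\sum_{k\le t}\eta_kJ_k\le Cd\Lambda^2.\tag{2.9}$$

Fix $i$ and $u$, and put $Q_k=\langle P_{i,k}u,u\rangle$. Since $M_{i,k}\succeq0$, relations (2.3) and (2.6) give $Q_{t+1}\ge\frac12\max_{k\le t}Q_k$. This is the first inequality.

By (5.4), $\langle M_{i,k}u,u\rangle\le L\|u\|\sqrt{Q_k}$. Thus $Q=\max_{k\le t+1}Q_k$ satisfies

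$$Q\le\|u\|^2+TL\varepsilon^{-1}\|u\|\sqrt Q+Q/2.$$

As $\|u\|^2\le Q$, we get $Q\le4(1+TL/\varepsilon)^2\|u\|^2\le e^\Lambda\|u\|^2$.

For the last inequality, we omit the indices $i,k$. We have $0\preceq H\preceq\theta I$ and $\eta\theta\le1/8$, so (5.7) gives $\|\eta\hat H\|\le1/2$. Using $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, then $\|H\|_F^2\le\theta\operatorname{tr}H$ together with (5.7), and finally (5.5), we obtain

$$\begin{aligned}\ln\det(I+\eta\hat H)&\ge\eta\operatorname{tr}\hat H-\eta^2\|\hat H\|_F^2\\&\ge\eta\left(\tfrac34\operatorname{tr}H-C\tau/\Lambda\right)\ge\eta\left(\tfrac12\operatorname{tr}H-r_i\Lambda\Delta\right).\end{aligned}$$

By (5.5) and (5.7) again, $\theta+|\operatorname{tr}\hat H|\le C\Lambda(\operatorname{tr}H+r_i\Lambda\Delta)$. Summing over $i$ and $k$ gives

$$\sum_{k\le t}\eta_kJ_k\le C\Lambda\Big(2\sum_i\ln\det P_{i,t+1}+3T\delta\,d\Lambda\Big)\le Cd\Lambda^2,$$

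which proves Claim 2.

For $y\in W$, put

$$A_t(y)=\sum_{k\le t}\eta_k\sum_i\left\|H_{i,k}P_{i,k}^{1/2}(y^i-x_k^i)\right\|.$$

**Claim 3.** If Step $t$ is reached, $y\in K_t$ and $\lambda_1,\dots,\lambda_t\in[1,2]$, then

$$\sum_{k\le t}\lambda_k\ell_k(y)+\sum_{k\le t}\lambda_k\eta_kF(y,x_k)+\frac{A_t(y)}{2\Lambda}\le Cd\Lambda^2,\tag{2.10}$$

$$R_{t+1}(y)\le2A_t(y)+Cd\Lambda^2.\tag{2.11}$$

Put $\omega^i=P_{i,k}^{1/2}(y^i-x_k^i)$, so that $\sum_if_{i,k}(\omega^i)=-F(y,x_k)$. Adding the inequalities (5.3) over the players, and using (5.7) and (2.5), we get

$$\sum_i\langle G_{i,k},y^i-x_k^i\rangle+F(y,x_k)+\frac1{2\Lambda}\sum_i\|H_{i,k}\omega^i\|\le CJ_k+2\rho\Delta.$$

Multiply by $\lambda_k\eta_k$ and sum over $k$. Then (2.7), (2.9) and $T\delta\rho=d\Lambda^2$ give (2.10).

Next, (2.3) implies

$$P_{i,t+1}(y^i-m_{t+1}^i)=y^i+\sum_{k\le t}\eta_k\hat M_{i,k}(y^i-x_k^i).\tag{2.12}$$

Choose $u^i$ with $\|u^i\|_{i,t+1}=1$ whose scalar product with the left side equals $\|y^i-m_{t+1}^i\|_{i,t+1}$. By Claim 2, $\|u^i\|_{i,k}\le2$ for all $k\le t$. Take the scalar product of (2.12) with $u^i$, sum over $i$, and use (2.7) to replace $\hat M_{i,k}$ by $M_{i,k}$. The result is $R_{t+1}(y)\le2n+2A_t(y)+Cd\Lambda^2$, which proves (2.11).

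We can now show that the point $z$ of condition (c) is never lost.

**Claim 4.** The method does not fail, and $R_t(z)\le\rho/2$ for all $t\le T+1$. Moreover,

$$\sum_{k\le T}\eta_k\sigma_k\le Cd\Lambda^2,\qquad\min_{K_T}\Phi_{T+1}\ge-3d\Lambda.\tag{2.13}$$

We argue by induction. Suppose that Step $t$ is reached and that $R_k(z)\le\rho/2$ for $k\le t$, which is true for $t=1$. Since $P_{i,k}\preceq e^\Lambda I$, we have

$$z+e^{-\Lambda}(W-z)\subset K_t.\tag{2.14}$$

The measures $\nu_k$ are log-concave, and hence so are their one-dimensional marginals. Under $\nu_k$, the function $\ell_k$ has mean zero and standard deviation $\eta_k\sigma_k\le c_0$. The sets $K_k$ decrease, so repeated use of (2.2) gives

$$\int_{K_t}e^{-\Phi_{t+1}}\le\operatorname{vol}(W)\exp\Big(-\frac1{16}\sum_{k\le t}\eta_k\sigma_k\Big).$$

Let $y\in K_t$. By (2.14), the subset $y+e^{-\Lambda}(K_t-y)$ of $K_t$ has volume at least $e^{-2d\Lambda}\operatorname{vol}(W)$. By (5.4) and (5.7), $\eta_k\|\hat G_{i,k}\|\le e^{\Lambda/2}(2L/\varepsilon+1)$, so $\Phi_{t+1}\le\Phi_{t+1}(y)+1$ on this subset. Consequently,

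$$\Phi_{t+1}(y)\ge\frac1{16}\sum_{k\le t}\eta_k\sigma_k-3d\Lambda\qquad(y\in K_t).\tag{2.15}$$

Apply (2.10) at $y=z$, with $\lambda_k\in\{1,2\}$ chosen so that $\lambda_k\ell_k(z)=\psi(\ell_k(z))$. By (c) and (2.15),

$$\frac1{16}\sum_{k\le t}\eta_k\sigma_k+\frac{A_t(z)}{2\Lambda}\le Cd\Lambda^2.$$

Now (2.11) gives $R_{t+1}(z)\le Cd\Lambda^3\le\rho/2$. Together with Claim 2, this yields (2.14) for $K_{t+1}$ and shows that no failure is declared at Step $t$. The induction is complete, and the case $t=T$ gives (2.13).

It remains to verify (2.4). At a step with $\eta_k<1/\varepsilon$ we have $\eta_k\sigma_k=c_0$ or $\eta_kJ_k=1/8$. By (2.9) and (2.13), there are at most $Cd\Lambda^2\le T/2$ such steps. Hence the multipliers of the final step satisfy

$$\sum_k\lambda_k\eta_k\ge T/(2\varepsilon).\tag{2.16}$$

By the minimax theorem for biaffine functions, they also satisfy

$$\min_{K_T}\sum_k\lambda_k\ell_k=\min_{K_T}\Phi_{T+1}\ge-3d\Lambda.$$

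So (2.10) shows that the concave function $\Psi(y)=\sum_k\lambda_k\eta_kF(y,x_k)$ obeys

$$\Psi(y)\le Cd\Lambda^2-\frac{A_T(y)}{2\Lambda}\qquad(y\in K_T).\tag{2.17}$$

Let $y\in W\setminus K_T$, and let $y'$ be the last point of $K_T$ on the segment from $z$ to $y$. Then $R_t(y')=\rho$ for some $t$ with $2\le t\le T$; in particular, $y'\ne z$. By (2.11), $A_T(y')\ge A_{t-1}(y')\ge\rho/4$. Thus (2.17) and (c) give $\Psi(y')<0\le\Psi(z)$, and concavity implies $\Psi(y)<0$.

We conclude that $\Psi\le Cd\Lambda^2$ on all of $W$. By (2.16), the left side of (2.4) is at most $C\varepsilon/\Lambda\le\varepsilon$. $\square$

## 3. Computing Nash equilibria and constrained minima from inexact values

We return to the game $\mathbb G$. Its payoffs need not be Lipschitz and can be evaluated only in $W$. Put $\ell=\ln(2d/(\varepsilon p))$.

**Theorem 2.** *There are absolute constants $c,C>0$ and a randomized algorithm with the following property. Let $\varepsilon,p\in(0,1)$, and suppose that conditions* (i)–(iv) *hold with*

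$$\Delta\le\frac{c\,\varepsilon}{d\,\ell^5}.$$

*Then the algorithm makes at most $Cd^3\ell^{13}$ evaluations in total and, with probability at least $1-p$, returns an $\varepsilon$-equilibrium of $\mathbb G$.*

**Proof:** By (ii) and (iii), $F_i=\sum_jF_j-\sum_{j\ne i}F_j$ is concave in $x^i$. Hence the function (1.1) is concave in $y$. By (ii) and (iii), it is also convex in $x$.

The assumptions are invariant under affine changes of each player's coordinates. By John's theorem, we may suppose that $B(0,1/r_i)\subset W_i\subset B(0,1)$. Put

$$\beta=\varepsilon/(2n),\qquad W_i'=(1-\beta)W_i,\qquad W'=\textstyle\prod_iW_i'.$$

Since $F(x,x)=0$, the minimax theorem gives

$$\max_{y\in W'}\min_{x\in W'}F(y,x)=\min_{x\in W'}\max_{y\in W'}F(y,x)\ge0.\tag{3.1}$$

We next extend the losses from $W_i'$ to $\mathbb R^{r_i}$. Fix $i$ and $x\in W'$, and let $f(y)=1-F_i(y,x^{-i})$ for $y\in W_i$. Let $j$ be the gauge of $W_i'$, and put $t(y)=\max\{1,j(y)\}$.

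The function $\Pi(y,t)=tf(y/t)$ is jointly convex on $\{t>0,\ y/t\in W_i\}$, and $0\le\Pi(y,t)\le t$ there. It is defined at $t=(1-\beta)t(y)$. Hence the slopes of $\Pi(y,\cdot)$ to the right of $t(y)$ are at least $-1/\beta$. It follows that

$$\bar f(y):=\Pi(y,t(y))+\frac{t(y)-1}\beta=\min_{t\ge t(y)}\Big\{\Pi(y,t)+\frac{t-1}\beta\Big\}.$$

The function $\bar f$ is convex, being a partial minimum of a jointly convex function over a convex set. Define

$$f_i(y,x)=\max\{\bar f(y),\ 3(j(y)-1)/\beta\}.$$

This convex function equals $f$ on $W_i'$. Where $j(y)\ge2$, it equals the second entry, which is known exactly. Where $j(y)<2$, one evaluation of $F_i$ gives it with error at most $2\Delta$. Since $j(y)\le2d\|y\|$, it is bounded above by a constant plus $6d\|y\|/\beta$. By convexity it is therefore Lipschitz with constant $L=6d/\beta$.

Thus (a) and (b) hold for $W'$, and (3.1) gives (c). Apply Theorem 1 with accuracy $\varepsilon/2$, for which $\Lambda\le C\ell$, and put $\bar x=\sum_kw_kx_k$. With probability at least $1-p$, convexity in $x$ and (2.4) give $F(y,\bar x)\le\varepsilon/2$ for all $y\in W'$. For $y\in W$, concavity gives

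$$F_i((1-\beta)y^i,\bar x^{-i})\ge F_i(y^i,\bar x^{-i})-\beta.$$

Hence $F(y,\bar x)\le\varepsilon/2+n\beta=\varepsilon$. $\square$

For $n=1$, Theorem 2 concerns minimization over a known convex body. Constraints which are themselves evaluated with errors can be added.

**Corollary.** *Let $W\subset\mathbb R^d$ be a known convex compact set with nonempty interior, and let $f,f_1,\dots,f_m:W\to[-1,1]$ be convex and continuous. Suppose that the problem $\min\{f(x):x\in W,\ f_j(x)\le0\text{ for all }j\}$ is feasible, with optimal value $f^*$. Suppose also that all these functions are evaluated with errors at most $c\varepsilon/(d\ell^5)$. Then their values at $Cd^3\ell^{14}$ points suffice to find, with probability at least $1-p$, a point $x\in W$ such that $f(x)\le f^*+\varepsilon$ and $f_j(x)\le\varepsilon$ for all $j$.*

**Proof:** For $t\in[-1,1]$, let $h_t=\max\{f-t,f_1,\dots,f_m\}$. Theorem 2, applied to $F_1=(2-h_t)/4$, yields $x_t$ with $h_t(x_t)\le\min_Wh_t+\varepsilon/4$. Accept $t$ if the computed value of $h_t(x_t)$ is at most $\varepsilon/2$. Every $t\ge f^*$ is accepted, and an accepted $t$ has $h_t(x_t)\le3\varepsilon/4$.

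Bisection finds an accepted $t\le f^*+\varepsilon/4$ in $O(\ln(2/\varepsilon))$ runs, and the corresponding $x_t$ is the required point. Dividing $p$ among the runs changes $\ell$ by at most a constant factor. $\square$

## 4. The limits of error tolerance

We now show that the factor $d$ in Theorem 2 is necessary at high accuracy, up to logarithms. For $n=1$ this phenomenon is known, and hiding a direction by concentration on the sphere is the technique of [18] and [19]. The proof below covers constant sum games with arbitrary dimensions $r_1,\dots,r_n$.

**Theorem 3.** *Let the sets $W_i$ be Euclidean unit balls, let $0<\Delta\le d^{-3/2}$ and $Q\ge1$, and put $\lambda=\ln(8n(Q+1))$. For every randomized algorithm making at most $Q$ evaluations, there are a game and evaluation errors satisfying* (i)–(iv), *with constant sum if $n\ge2$, such that the output $x$ satisfies*

$$\max_{y\in W}F(y,x)\ge\frac{d\Delta}{24\lambda}$$

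*with probability at least $1/4$.*

**Proof:** We construct independent random convex functions $f_i$ on $W_i$ and deterministic reference functions $f_i^0$.

Suppose first that $r_i\ge12\lambda$. Put $\kappa=(2\lambda/r_i)^{1/2}$, so that $\kappa^2\le1/6$. Draw $v$ uniformly from the unit sphere and define

$$s(x)=\max\{\langle u,x\rangle:\|u\|\le1,\ \langle u,v\rangle\le\kappa\},$$

$$h(x)=\max\{-\langle v,x\rangle,\ s(x)/\kappa-2\},\qquad h^0(x)=\max\{0,\ \|x\|/\kappa-2\}.$$

Put $f_i=\Delta h/(6\kappa^2)$ and $f_i^0=\Delta h^0/(6\kappa^2)$. On $W_i$ we have $|f_i|\le\Delta/(6\kappa^3)\le1/6$.

Call $x\in W_i$ *typical* if $|\langle v,x\rangle|\le\kappa\|x\|$. A fixed point fails to be typical with probability at most $2e^{-r_i\kappa^2/2}=1/(4n(Q+1))$.

At a typical point, $s(x)=\|x\|$. There $h=h^0$ if $\|x\|>3\kappa$, and $|h-h^0|\le3\kappa^2$ otherwise. Since $h^0\ge0$ and $h(v)=-1$, typical points satisfy

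$$|f_i(x)-f_i^0(x)|\le\frac\Delta2,\qquad f_i(x)-\min_{W_i}f_i\ge\frac\Delta{12\kappa^2}=\frac{r_i\Delta}{24\lambda}.\tag{4.1}$$

If $r_i<12\lambda$, let $f_i(x)=\pm\Delta x_1/2$ with a uniformly random sign, and let $f_i^0=0$.

For $n\ge2$ put $F_i(x)=\frac12-f_i(x^i)+f_{i+1}(x^{i+1})$, with indices taken modulo $n$. For $n=1$ omit the last term. Conditions (i)–(iii) hold, and

$$\max_yF(y,x)=\sum_i\Big(f_i(x^i)-\min_{W_i}f_i\Big).$$

Define $F_i^0$ in the same way from the reference functions. Let an evaluation return $F_i^0(x)$ if this number is within $\Delta$ of $F_i(x)$, and $F_i(x)$ otherwise.

Run the algorithm against the answers $F_i^0$. Its queries and its output are then independent of the random game. With probability at least $3/4$, their components are typical for all players with $r_i\ge12\lambda$. In that case this run coincides with the actual run, and (4.1) applies to the output.

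By symmetry of the signs, with probability at least $1/2$ the sum of $f_i(x^i)$ over the remaining players is nonnegative at the output. These players then contribute on average at least $\Delta/2$ each, and $\Delta/2>r_i\Delta/(24\lambda)$ for each of them.

Both events occur together with probability at least $1/4$. Averaging over the random game yields a fixed game with the stated property. $\square$

In particular, if $\varepsilon\le1/(25\lambda\sqrt d)$, then errors of size $25\lambda\varepsilon/d$ prevent any algorithm with $Q$ evaluations from guaranteeing an $\varepsilon$-equilibrium with probability greater than $3/4$. When $Q$ is polynomial in $d/\varepsilon$, this matches Theorem 2 up to a power of $\ln(2d/\varepsilon)$.

Three matters are not settled by these results:

(i) A factor $d$ remains between our number of evaluations and the nearly quadratic lower bounds for exact values in [8] and [21]. We do not know whether about $d^2$ evaluations suffice at the tolerance $\varepsilon/d$.

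(ii) The cost is polynomial in $\ln(1/\varepsilon)$, which is weaker than the geometric convergence suggested in [4]. We have not tried to minimize the powers of $\ell$.

(iii) Each step uses the mean and a variance of an explicit log-concave measure. These require no payoff values, and we have treated them as exact. We have not analyzed their approximation or tested the method numerically.

## 5. Appendix: A Monte Carlo method for computing averaged subgradients

We keep the parameters (2.1). Let $r\le d$, and let $f:\mathbb R^r\to\mathbb R$ be convex and $2L$-Lipschitz, with $f(0)=0$. Its computed values $\tilde f$ have errors at most $2\Delta$. Consider the following procedure.

**Stage A:** Draw $r\Lambda^3$ independent standard Gaussian vectors $Z_j$. Let $\tau$ be the least number not smaller than $r\Lambda\Delta$ such that

$$\tilde f(Z_j)+\tilde f(-Z_j)\le\tau\tag{5.1}$$

for at least $90\%$ of the indices. Find $a\in\mathbb R^r$ such that

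$$|\tilde f(Z_j)-\langle a,Z_j\rangle|\le2\tau\tag{5.2}$$

for all $j$ satisfying (5.1), and put $\theta=\Lambda\tau$. [The proof below shows that (5.2) is always solvable.]

**Stage B:** Given $N$ with $r^2\Lambda^{10}\le N\le d^2\Lambda^{10}$, draw $N$ new independent standard Gaussian vectors $Z_j$. Give them weights proportional to

$$\hat\varphi_j=\min\left\{e^5,\ \exp\frac{\langle a,Z_j\rangle-\tilde f(Z_j)}\theta\right\}.$$

Let $\hat\mu$ and $\hat V$ be the mean and the covariance matrix of the resulting probability distribution. Return $\hat g=a-\theta\hat\mu$ and $\hat H=\theta(I-\hat V)$.

**Proposition.** *There are a vector $g$ and a symmetric matrix $H$, determined by $f$ and Stage A, and random variables $\xi(u,\omega)\ge0$ indexed by pairs of unit vectors, with the following properties. Conditionally on everything preceding Stage B, $\mathbb Ee^{\xi(u,\omega)}\le2$ for each pair. With probability at least $1-4r^2e^{-\Lambda^2}$ the procedure succeeds, in the sense that* (5.3)–(5.7) *hold. For all $\omega\in\mathbb R^r$,*

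$$f(\omega)\ge\langle g,\omega\rangle+\frac{\|H\omega\|}{2\Lambda}-2\operatorname{tr}H-\theta-\Delta\|\omega\|,\tag{5.3}$$

$$\|g\|\le2L,\qquad0\preceq H\preceq\theta I,\qquad\langle H\omega,\omega\rangle\le\|\omega\|\operatorname{ess\,sup}|\langle\nabla f,\omega\rangle|,\tag{5.4}$$

$$\tau\le r\Lambda\Delta+C\operatorname{tr}H.\tag{5.5}$$

*For all unit vectors $u,\omega$,*

$$|\langle\hat g-g,\omega\rangle|+|\langle(\hat H-H)u,\omega\rangle|\le C\Big(\Delta+\frac{\theta\,\xi(u,\omega)}{\sqrt N}\Big).\tag{5.6}$$

*Finally, with $\|\cdot\|_F$ denoting the Frobenius norm,*

$$\|\hat g-g\|+\|\hat H-H\|_F+|\operatorname{tr}(\hat H-H)|\le C\tau/\Lambda.\tag{5.7}$$

**Proof:** Fix $g_*\in\partial f(0)$, and put $h=f-\langle g_*,\cdot\rangle$ and $D(u)=f(u)+f(-u)$. Then $h\ge0$ and $D(u)=h(u)+h(-u)$. At an index satisfying (5.1), we have $h(Z_j)\le D(Z_j)\le\tau+4\Delta$. Since $\tau\ge16\Delta$, the vector $g_*$ solves (5.2).

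The sublevel sets of $D$ and the symmetric slabs form a class of Vapnik–Chervonenkis dimension $O(r)$. With probability at least $1-e^{-s}$, frequencies over such a class in $M$ independent trials differ from the probabilities by at most $C\sqrt{(r+s)/M}$; see [20, Section 8.3], combined with the bounded differences inequality. Thus, except with probability $e^{-\Lambda^2}$, the difference in Stage A is at most $0.01$. On the exceptional event we put $\xi=0$. From now on we condition on an outcome of Stage A outside it.

Let $Z$ be a standard Gaussian vector. We then have

$$\mathbb P(D(Z)\le2\tau)\ge0.89,\qquad\mathbb P(|\langle a-g_*,Z\rangle|\le4\tau)\ge0.89.$$

A symmetric slab of half-width $1$ has Gaussian measure less than $0.69$. Hence $\|a-g_*\|\le4\tau$, and the symmetric convex set $\{D\le2\tau\}$ contains the unit ball. Putting $b=(a-g_*)/\theta$, we obtain

$$\|b\|\le4/\Lambda,\qquad h(u)\le2\tau\|u\|\quad(\|u\|\le1).\tag{5.8}$$

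If $\tau>r\Lambda\Delta$, the minimality of $\tau$ shows that more than $10\%$ of the sample has $D(Z_j)\ge\tau-4\Delta>\tau/2$. Then $\mathbb P(D(Z)>\tau/2)\ge0.09$, and so $\mathbb P(h(Z)>\tau/4)\ge0.045$ by symmetry.

The laws of $Z$ and $b+Z$ differ by at most $\|b\|\le0.005$ in total variation. For $h_b=h(b+\cdot)$ it follows that

$$\mathbb P(h_b(Z)\le2\tau)\ge0.88,\qquad\text{and}\qquad\mathbb P(h_b(Z)>\tau/4)\ge0.04\ \text{ if }\tau>r\Lambda\Delta.\tag{5.9}$$

*The averaged subgradient.* Define the weight function

$$\varphi(u)=\exp\frac{\langle a,u\rangle-f(u)}\theta=\exp\Big(\langle b,u\rangle-\frac{h(u)}\theta\Big).$$

By (5.9), $q:=\mathbb E\varphi(Z)=e^{\|b\|^2/2}\,\mathbb Ee^{-h_b(Z)/\theta}\ge1/2$. Let $U$ have density $\varphi/q$ with respect to the standard Gaussian measure. Let $\mu$ and $V$ be its mean and covariance matrix, and put $g=a-\theta\mu$ and $H=\theta(I-V)$. Integration by parts gives

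$$g=\mathbb E\,\nabla f(U),\qquad H=\mathbb E\left[\nabla f(U)(U-\mu)^{\top}\right].\tag{5.10}$$

The Brascamp–Lieb inequality [2] implies that a distribution with a log-concave density with respect to the standard Gaussian measure has covariance at most $I$. So $V\preceq I$, and (5.4) follows from (5.10) and the Cauchy–Schwarz inequality. The same covariance bound, applied to the exponential tilts of $U$, gives

$$\mathbb Ee^{s\langle v,U-\mu\rangle}\le e^{s^2/2}\qquad(\|v\|=1,\ s\in\mathbb R).\tag{5.11}$$

*Proof of (5.3).* By convexity, almost surely

$$f(\omega)\ge\langle\nabla f(U),\omega\rangle-S,\qquad S:=\langle\nabla h(U),U\rangle-h(U)\ge0.\tag{5.12}$$

Since $\mathbb E\nabla h(U)=\theta(b-\mu)$, formula (5.10) gives

$$\mathbb ES\le\operatorname{tr}H+\theta\langle b-\mu,\mu\rangle\le\operatorname{tr}H+\theta\|b\|^2/4.$$

Choose a unit vector $v$ with $\langle H\omega,v\rangle=\|H\omega\|$. Let $X=\langle v,U-\mu\rangle$, and let $\bar X$ be the point of $[-\Lambda,\Lambda]$ nearest to $X$. The variable $1+(\bar X-\mathbb E\bar X)/(2\Lambda)$ lies in $[0,2]$ and has mean $1$. Multiplying (5.12) by it and integrating, we get

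$$f(\omega)\ge\langle g,\omega\rangle+\frac1{2\Lambda}\operatorname{Cov}\left(\langle\nabla f(U),\omega\rangle,\bar X\right)-2\operatorname{tr}H-\theta.$$

With $X$ in place of $\bar X$, the covariance equals $\|H\omega\|$. By (5.11), this replacement changes it by at most

$$4L\|\omega\|\,\mathbb E|X-\bar X|\le CLe^{-\Lambda^2/2}\|\omega\|\le\Delta\|\omega\|.$$

This proves (5.3).

*Proof of (5.5).* We may assume that $\tau>r\Lambda\Delta$. The vector $U-b$ has density proportional to $e^{-h_b/\theta}$ with respect to the standard Gaussian measure. Since $\operatorname{tr}V\le\mathbb E\|U-b\|^2$, integration by parts gives

$$\operatorname{tr}H\ge\theta\left(r-\mathbb E\|U-b\|^2\right)=\frac{\mathbb E\left[e^{-h_b(Z)/\theta}\langle\nabla h_b(Z),Z\rangle\right]}{\mathbb Ee^{-h_b(Z)/\theta}}.\tag{5.13}$$

The denominator is at most $1$, so it is enough to show that the numerator is at least $c\tau$.

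By convexity and (5.8), $\langle\nabla h_b(Z),Z\rangle\ge-h_b(0)\ge-8\tau/\Lambda$. Also, $h_b\le\tau/16$ on the ball $B(0,1/64)$. Applying the gradient inequality at the points of this ball gives

$$\langle\nabla h_b(Z),Z\rangle\ge h_b(Z)-\frac\tau{16}+\frac{\|\nabla h_b(Z)\|}{64}.$$

Let $\Omega$ be the event $\{\tau/8<h_b(Z)\le2\tau\}$, on which $e^{-h_b/\theta}\ge1/2$. The numerator in (5.13) is therefore at least

$$\frac\tau{32}\mathbb P(\Omega)+\frac1{128}\mathbb E\left[1_\Omega\|\nabla h_b(Z)\|\right]-\frac{8\tau}\Lambda.\tag{5.14}$$

If $\mathbb P(\Omega)\ge0.4$, this is at least $c\tau$.

Otherwise, let $\zeta$ be the point of $[\tau/8,\tau/4]$ nearest to $h_b$. By (5.9), $\zeta(Z)$ takes each of the two extreme values with probability at least $0.04$. Hence $\mathbb E|\zeta-\mathbb E\zeta|\ge\tau/200$. The Gaussian inequality $\mathbb E|\zeta-\mathbb E\zeta|\le\sqrt{\pi/2}\,\mathbb E\|\nabla\zeta\|$ for Lipschitz functions [17] now shows that the middle term of (5.14) is at least $c\tau$. As $\Lambda$ is large, (5.5) follows.

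*Proof of (5.6) and (5.7).* Put $\bar\varphi=\min\{e^5,\varphi\}$. Given unit vectors $u,\omega$, let $\chi$ range over the four functions $1$, $\langle u,\cdot\rangle$, $\langle\omega,\cdot\rangle$ and $\langle u,\cdot\rangle\langle\omega,\cdot\rangle$. Using the sample of Stage B, define

$$\xi(u,\omega)=c_1\Big(1+\sqrt N\sum_\chi\Big|\frac1N\sum_j(\bar\varphi\chi)(Z_j)-\mathbb E(\bar\varphi\chi)(Z)\Big|\Big).$$

The variables $(\bar\varphi\chi)(Z)$ are subexponential with an absolute constant. By Bernstein's inequality [20, Section 2.8], $\mathbb Ee^{\xi(u,\omega)}\le2$ for a small absolute constant $c_1$.

Except with probability $e^{-\Lambda^2}+2r^2e^{-\Lambda^2}$, we have

$$\frac1N\sum_jZ_jZ_j^\top\preceq2I,\qquad\xi(u,\omega)\le\Lambda^2\ \text{ for all coordinate vectors }u,\omega.\tag{5.15}$$

The first bound is the standard estimate for Gaussian sample covariances [20, Section 4.6], and the second follows from Markov's inequality. Assume (5.15).

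The evaluation errors give $|\hat\varphi_j-\bar\varphi(Z_j)|\le2e^5\Delta/\theta$, and (5.15) gives $\frac1N\sum_j|\chi(Z_j)|\le2$. Moreover, $\varphi\le e^{\langle b,\cdot\rangle}$. By (5.8) and the Cauchy–Schwarz inequality,

$$\mathbb E\left[(\varphi-\bar\varphi)|\chi|\right]\le Ce^{-\Lambda^2/4}\le N^{-1/2}.$$

Consequently, for all $u,\omega$ and each of the four functions $\chi$,

$$\Big|\frac1N\sum_j\hat\varphi_j\chi(Z_j)-q\,\mathbb E\chi(U)\Big|\le C\Big(\frac\Delta\theta+\frac{\xi(u,\omega)}{\sqrt N}\Big).\tag{5.16}$$

Taking $\chi=1$ and coordinate vectors $u,\omega$ shows that $\frac1N\sum_j\hat\varphi_j\ge1/4$. In particular, $\|\hat\mu\|\le C$. Also, $\mathbb E|\chi(U)|\le C$, because $\mathbb E\varphi(Z)^2\le2$. Dividing by the total weight therefore preserves (5.16) up to a constant. The same bound thus holds for $|\langle\hat\mu-\mu,\omega\rangle|$ and for $|\langle(\hat V-V)u,\omega\rangle|$. Multiplication by $\theta$ gives (5.6).

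Finally, $\Delta\le\tau/(r\Lambda)$ and $\sqrt N\ge r\Lambda^5$. By (5.6) and (5.15), every entry of $\hat g-g$ and of $\hat H-H$ has absolute value at most $C\tau/(r\Lambda)$. This proves (5.7). The exceptional probabilities add up to at most $4r^2e^{-\Lambda^2}$. $\square$
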